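\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Ct}{\ensuremath{\mathrm{C}^2}}
\newcommand{\ECt}{\ensuremath{\exists\mathrm{C}^2}}
\newcommand{\DL}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\NExp}{\textsc{NExpTime}}
\newcommand{\coNExp}{\textsc{coNExpTime}}
\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\F}{\mathfrak F}
\newcommand{\K}{\mathcal K}
\newcommand{\Omc}{\mathcal O}
\newcommand{\Dmc}{\mathcal D}
\newcommand{\pp}{\mathrm{pp}}
\newcommand{\Nom}{\mathrm{Nom}}

\begin{document}

\title{Strong Separability without Signature Restrictions Is Decidable for Two-Variable Logic with Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A formula strongly separates labeled examples in a knowledge base if it is entailed for the positive ones and refuted for the negative ones. We prove that deciding the existence of such a formula is \coNExp-complete for \Ct, two-variable logic with counting over unary and binary relations, provided that the formula may use all relation symbols. Numbers may be coded in binary. The same holds for the description logics \DL{ALCQIO} and \DL{ALCFIO} when all concept and role names and the nominals of the ontology may be used. This settles the case without signature restrictions of a question of Jung, Lutz, Pulcini, and Wolter. With the same complexity, we decide whether an individual has a referring expression in \Ct{} and whether colour refinement distinguishes the examples in all finite models. The proof rebuilds a pair of indistinguishable models from cells whose finite sizes are at most exponential.
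\end{abstract}

\section{Introduction}

A user who labels some individuals of a knowledge base (KB) as positive and others as negative may ask for a logical description of the difference. This task underlies concept learning in description logic (DL)~\cite{LH,Funk}, and also the generation of referring expressions. As the data in a KB is incomplete, the safest descriptions are \emph{strong separators}, which classify every example correctly in every model. \emph{Strong separability} asks whether there is one.

For logics without counting, the problem is well understood. If separators may use all relation symbols, then \DL{ALCI}, the guarded fragment, and two-variable logic FO$^2$ each separate their own KBs whenever first-order logic (FO) does. The problem then reduces to unsatisfiability~\cite{Funk,KR20}. Jung, Lutz, Pulcini, and Wolter~\cite{Source} went on to restrict the signature of separators. They proved decidability for \DL{ALCI} and for guarded logics, and later for DLs with nominals and for FO$^2$~\cite{KR21}.

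In~\cite{Source} they ask what happens for \DL{ALCFIO}, which combines inverse roles, nominals, and functionality, and they note that the question is open even without a signature restriction. With general number restrictions, this combination is the DL \DL{ALCQIO} at the core of OWL~2. Its first-order counterpart is \Ct. The neighbouring results are negative. Weak separability, where negative examples need only fail to be entailed, is undecidable for FO$^2$~\cite{KR20} and, with a signature, for \DL{ALCFIO}~\cite{Source}. Kuijer, Tan, Wolter, and Zakharyaschev~\cite{KTWZ} show that it is undecidable whether two \Ct-formulas have a separator without counting.

We prove that, without signature restrictions, strong separability is \coNExp-complete for \Ct, \DL{ALCQIO}, and \DL{ALCFIO}. It is thus no harder than entailment. The underlying theorem concerns \ECt, the formulas that place any number of existential quantifiers before a Boolean combination of \Ct-formulas. We decide whether two such formulas have a \Ct-separator. In particular, modulo a \Ct-ontology, one can decide whether some \Ct-formula lies between a given existential and a given universal formula. We also decide whether two \ECt-formulas have \emph{finite} models that \Ct{} cannot distinguish. Signatures that omit symbols of the ontology are not treated.

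The earlier method is not available, since FO separates more \Ct-KBs than \Ct{} does. Indeed, \Ct-separability can depend on divisibility (Example~\ref{ex:seven}). To show inseparability, one needs two models that share an equitable partition and each accommodate the data. Such a partition can have infinitely many cells of unbounded finite sizes, related by multiplicative equations. Our main step is to split all cells at once, keeping only polynomially many of the prime powers that divide their sizes, and then to replace large primes by small ones. Afterwards the size of a cell fits into polynomially many bits, and the cells themselves form a model of a short \Ct-sentence.

Several ingredients come from earlier work. Characterizing inseparability by indistinguishable models follows~\cite{Source,JW,Artale,KTWZ}. The link between \Ct{} and equitable partitions is due to Immerman and Lander~\cite{IL}. Otto~\cite{Otto} and Kiefer, Schweitzer, and Selman~\cite{KSS} show how to build a finite structure from the parameters of such a partition, and our splitting uses circulant arrangements of the kind found there. Kopczy\'nski and Tan~\cite{KT} analyse \Ct{} through biregular graphs. To embed the data, we adapt the argument of Ryser and Evans for Latin rectangles~\cite{Ryser,Evans}.

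\section{Preliminaries}

All relation symbols are unary or binary. The logic \Ct{} has the variables $x,y$, equality, the Boolean connectives, and the quantifiers $\exists^{\ge k}$ with $k\ge1$ written in binary. It has no constants. Throughout, $\bar x$ stands for $x$ or for $xy$. An \emph{\ECt-formula} has the form $\varphi(\bar x)=\exists\bar z\,\psi$. Here $\bar z$ is any list of variables, and $\psi$ is a Boolean combination of formulas $\chi(u,v)$ with $\chi(x,y)\in\Ct$ and $u,v$ from $\bar x\bar z$, bound variables being renamed as needed. We write $\A,\bar a\equiv\B,\bar b$ if the two tuples satisfy the same \Ct-formulas.

A \emph{\Ct-KB} $\K=(\Omc,\Dmc)$ consists of a finite set $\Omc$ of \Ct-sentences, the \emph{ontology}, and a finite set $\Dmc$ of ground atoms, the \emph{database}. Distinct constants may denote the same element. Except in Section~\ref{sec:dl}, we also admit negated atoms and inequalities in $\Dmc$, which covers the unique name assumption.

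Cardinalities are taken in $\mathbb N\cup\{\omega\}$, where $\omega$ stands for every infinite cardinal. We set $0\cdot\omega=0$ and, for positive integers $z$, $\omega-z=\omega/z=\omega$ and $\gcd(z,\omega)=z$. Logarithms are to base~2. We rely on two known theorems.

\begin{theorem}[Pratt-Hartmann~\cite{PH}]\label{thm:ph}
Satisfiability and finite satisfiability of \Ct-sentences are \NExp-complete, with numbers coded in binary.
\end{theorem}

\begin{theorem}[Eisenbrand and Shmonin~\cite{ES}]\label{thm:es}
Let $V\subseteq\mathbb Z^r$ be a set of vectors with entries of absolute value at most $M\ge1$. Every non-negative integer combination of $V$ is such a combination of at most $2r\log(4rM)$ vectors of $V$.
\end{theorem}

We also use three classical facts about finite graphs~\cite{LP}. An \emph{oriented 2-factor} is a set of directed edges with exactly one edge leaving and one entering each vertex.
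\begin{description}
\item[(G1)] The edges of a bipartite multigraph of maximum degree at most $\ell$ can be partitioned into $\ell$ matchings (K\H{o}nig).
\item[(G2)] The edges of a $2\ell$-regular multigraph, with loops counting twice, can be oriented and partitioned into $\ell$ oriented 2-factors (Petersen).
\item[(G3)] For even $z$, the edges of the complete graph on $z$ vertices can be partitioned into $z-1$ perfect matchings.
\end{description}

\section{Strong Separability with Counting}

We use the notion of strong separability from~\cite{KR20,Source}.

\begin{definition}
A \emph{labeled KB} $(\K,P,N)$ consists of a KB and non-empty sets $P,N$ of tuples of constants from its database, all of length one or all of length two. A formula $\chi(\bar x)$ \emph{strongly separates} it if $\K\models\chi(\bar a)$ for all $\bar a\in P$ and $\K\models\neg\chi(\bar b)$ for all $\bar b\in N$.
\end{definition}

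\begin{center}
\fbox{\begin{tabular}{ll}
\small PROBLEM: & strong $\mathcal L$-separability\\
\small INPUT: & a labeled $\mathcal L$-KB $(\K,P,N)$\\
\small QUESTION: & Does some $\mathcal L$-formula strongly separate $(\K,P,N)$?
\end{tabular}}
\end{center}

Call $\chi$ a \emph{separator} for formulas $\varphi_1,\varphi_2$ if $\varphi_1\models\chi$ and $\varphi_2\models\neg\chi$. Given $\K=(\Omc,\Dmc)$, replace each constant $e$ by a variable $z_e$ and put
\[
\varphi_{\bar a}(\bar x)=\exists\bar z\,\Big(\bigwedge\Omc\wedge\bigwedge\Dmc(\bar z)\wedge\bar x=\bar z_{\bar a}\Big).
\]
A constant-free formula strongly separates $(\K,P,N)$ iff it is a separator for $\bigvee_{\bar a\in P}\varphi_{\bar a}$ and $\bigvee_{\bar b\in N}\varphi_{\bar b}$. Both disjunctions can be written as \ECt-formulas of polynomial size. The next lemma is standard.

\begin{lemma}\label{lem:compact}
Let $\mathcal L$ be a set of FO-formulas closed under the Boolean connectives. FO-formulas $\varphi_1,\varphi_2$ have no separator in $\mathcal L$ iff there are $\A_i\models\varphi_i(\bar a_i)$, $i=1,2$, such that $\bar a_1$ and $\bar a_2$ satisfy the same $\mathcal L$-formulas.
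\end{lemma}
\begin{proof}
Such structures rule out a separator. Suppose there are none. Then the $\mathcal L$-theory of each pointed model of $\varphi_1$ is inconsistent with $\varphi_2$, so by compactness it contains a formula that implies $\neg\varphi_2$. By compactness again, $\varphi_1$ implies a finite disjunction of these formulas. \qed
\end{proof}

When $\mathcal L=\Ct$ and such structures exist, we call $\varphi_1,\varphi_2$ \emph{jointly consistent}. They are \emph{finitely jointly consistent} if both structures can be chosen finite.

\begin{example}\label{ex:seven}
Let $1\le q\le7$. The ontology states that $A$ has exactly seven elements and $B$ exactly $q$, that $f$ is a permutation of $A$ without cycles of length one or two, and that $g$ is a function from $A$ onto $B$. The database puts $a$ on an $f$-cycle of length three and $b$ on one of length four. In every model, these two cycles partition $A$, so FO separates $a$ from $b$. We claim that \Ct{} does so iff $q\notin\{1,7\}$.

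If $q\in\{1,7\}$, take a model whose domain is the disjoint union of $A$ and $B$. There, all elements of $A$ satisfy the same \Ct-formulas. Conversely, let $\A_1,a\equiv\A_2,b$, with common \Ct-theory $X$. The theory of $u\in A$ determines that of $f(u)$. Since $X$ returns to itself after three steps and after four, it does so after one. Its realizations are thus a union of cycles, of size 3 or 7 in $\A_1$ and of size 4 or 7 in $\A_2$. The sizes agree, so all of $A$ realizes $X$. Then all elements of $B$ have the same theory, hence equally many $g$-preimages, and $q$ divides~7.
\end{example}

Our main result is proved in Sections~\ref{sec:char} and~\ref{sec:ct}.

\begin{theorem}\label{thm:main}
Joint consistency and finite joint consistency of two \ECt-formulas are \NExp-complete. Hence it is \coNExp-complete to decide whether two \ECt-formulas have a separator in \Ct.
\end{theorem}

\begin{corollary}\label{cor:main}
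For \Ct-KBs $\K$, the following problems are \coNExp-complete:
\begin{enumerate}
\item strong \Ct-separability;
\item given constants $a,b$, whether $\A,a^{\A}\not\equiv\B,b^{\B}$ for all finite models $\A,\B$ of $\K$;
\item given a constant $a$, whether it has a \emph{referring expression}, that is, a \Ct-formula $\chi$ with $\K\models\forall x\,(\chi(x)\leftrightarrow x=a)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. For Point~3, apply it to $\varphi_a$ and to the variant of $\varphi_a$ with $x\ne z_a$.

For the lower bounds, take a \Ct-sentence $\psi$ and fresh unary symbols $U,A$. Let $\Omc$ consist of $\exists x\,U(x)$ and the relativization of $\psi$ to $U$, and let $\Dmc=\{A(a),A(b)\}$, $P=\{a\}$, and $N=\{b\}$. If $\psi$ has no model (for Point~2, no finite model), the answer is trivially yes. Otherwise, add to such a model two isolated elements $a,b$ that satisfy only $A$. An automorphism exchanges them, so the answer is no. This also proves the lower bounds in Theorem~\ref{thm:main}. \qed
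\end{proof}

On finite structures, $\equiv$ is computed by colour refinement, run on the complete graph labeled with atomic types~\cite{IL}. Point~2 thus asks whether that algorithm tells $a$ from $b$ however the data is finitely completed. Since compactness fails in the finite, we do not claim that a single formula then does so.

\section{A Characterization of Joint Consistency}\label{sec:char}

Fix \ECt-formulas $\varphi_1,\varphi_2$. Working from the inside out in their \Ct-parts, replace each subformula $\exists^{\ge k}y\,\beta(x,y)$ with quantifier-free $\beta$ by a fresh atom $H(x)$, and likewise with $x$ and $y$ exchanged. This makes $\varphi_1,\varphi_2$ existential and yields definitions
\begin{equation}\label{eq:def}
\forall x\,\big(H_j(x)\leftrightarrow\exists^{\ge k_j}y\,\beta_j(x,y)\big),\qquad 1\le j\le m.
\end{equation}
Every structure has a unique expansion that satisfies~\eqref{eq:def}. Passing to it preserves $\equiv$, as the $H_j$ are \Ct-definable. From now on, then, $\varphi_1$ and $\varphi_2$ are existential and we look for models of~\eqref{eq:def}.

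A \emph{1-type} is a maximal consistent set of literals in $x$. A \emph{2-type} $\tau$ is a maximal consistent set of literals in $x,y$ that contains $x\ne y$. Exchanging $x$ and $y$ gives $\tau^-$, and $\tau$ is \emph{symmetric} if $\tau=\tau^-$. We call $v$ a \emph{$\tau$-neighbour} of $u$ if $(u,v)$ satisfies $\tau$.

Let $n\ge2$, polynomial in the input size, be an upper bound on $m$, the number of relation symbols, the number of variables of each $\varphi_i$, and all $\log k_j$. Let $t$ be the number of 2-types. We use three thresholds, all of size $2^{O(n)}$:
\[
\theta=(n+1)^3t,\qquad c=\max(\theta,2^n),\qquad \Theta=(c+1)t .
\]

A partition $(A_X)_{X\in I}$ of a structure into non-empty \emph{cells} is \emph{equitable} if all $u\in A_X$ have the same 1-type $\pi_X$ and, for all $Y$ and $\tau$, the same number $d(X,Y,\tau)$ of $\tau$-neighbours in $A_Y$. The \emph{weight} of $X$ is $w_X=|A_X|$. We then say that the structure \emph{realizes} $(I,w,\pi,d)$.

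\begin{lemma}\label{lem:equiv}
Let $\A$ and $\B$ realize the same $(I,w,\pi,d)$. If $\bar a$ and $\bar b$ lie componentwise in the same cells and satisfy the same atomic formulas, then $\A,\bar a\equiv\B,\bar b$.
\end{lemma}
\begin{proof}
By induction on $\chi(x,y)$, its truth value at $(u,v)$ depends only on the cells of $u$ and $v$ and on the atomic formulas that they satisfy. For $\exists^{\ge k}y\,\chi$ and $u\in A_X$, the number of witnesses $v\ne u$ is a sum of numbers $d(X,Y,\tau)$ that depends only on $X$. Whether $u$ itself is a witness also depends only on $X$. Quantification over $x$ is symmetric. \qed
\end{proof}

\begin{definition}
A \emph{scheme} is a tuple $(I,w,\pi,d)$ of a non-empty set of cells, non-zero weights, 1-types, and degrees such that, for all $X,Y\in I$ and all $\tau$:
\begin{description}
\item[(S1)] if $d(X,Y,\tau)>0$, then $\tau$ contains $\pi_X(x)$ and $\pi_Y(y)$;
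\item[(S2)] $\sum_\tau d(X,Y,\tau)$ is $w_Y$ if $X\ne Y$, and $w_X-1$ if $X=Y$;
\item[(S3)] $w_X\cdot d(X,Y,\tau)=w_Y\cdot d(Y,X,\tau^-)$, and $d(X,X,\tau)$ is even if $w_X$ is odd and $\tau$ is symmetric;
\item[(S4)] if $w_X=w_Y=\omega$, then $d(X,Y,\tau_0)=d(Y,X,\tau_0^-)=\omega$ for some $\tau_0$.
\end{description}
It is \emph{finite} if $I$ and all weights are finite. It is \emph{correct} if, for all $X$ and $j$,
\[
H_j(x)\in\pi_X\quad\text{iff}\quad[\pi_X\models\beta_j(x,x)]+\sum_{Y\in I}\sum_{\tau\models\beta_j}d(X,Y,\tau)\ge k_j ,
\]
where $[\,\cdot\,]$ is $1$ or $0$ according to the truth of its argument.
\end{definition}

A structure that realizes a scheme satisfies~\eqref{eq:def} iff the scheme is correct. The functions $d(X,Y,\cdot)$ and $d(Y,X,\cdot)$ form the \emph{link} between $X$ and $Y$, called \emph{internal} if $X=Y$. Conditions (S1)--(S4) constrain each link separately.

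Links at a finite cell $X$ have a simple form. Let $Y\ne X$ and $G=\gcd(w_X,w_Y)$. Then (S2) and (S3) say precisely that there is a multiset $\kappa$ of $G$ many 2-types with
\begin{equation}\label{eq:link}
d(X,Y,\tau)=\kappa(\tau)\cdot w_Y/G,\qquad d(Y,X,\tau^-)=\kappa(\tau)\cdot w_X/G .
\end{equation}
For finite $Y$, this is because $w_X/G$ and $w_Y/G$ are coprime.

The internal link of $X$ is a multiset of size $w_X-1$. Call a two-element multiset $\{\tau,\tau^-\}$ a \emph{couple}, also when $\tau=\tau^-$. Call $\tau$ an \emph{odd type} if it is symmetric and has odd multiplicity. Then (S3) says that the internal link consists of couples and one further copy of each odd type, and that there are no odd types if $w_X$ is odd.

\begin{definition}
A \emph{pattern} for a scheme is a finite structure $\F$ whose domain is a disjoint union of possibly empty sets $F_X$, $X\in I$, such that:
\begin{description}
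\item[(F1)] each $u\in F_X$ has 1-type $\pi_X$ and, for all $Y,\tau$, at most $d(X,Y,\tau)$ many $\tau$-neighbours in $F_Y$;
\item[(F2)] if $F_X\ne\emptyset$, then either $|F_X|=w_X<\theta$, or $|F_X|\le n$ and $w_X\ge\theta$.
\end{description}
A \emph{certificate} is a correct scheme with two patterns $\F_i\models\varphi_i(\bar a_i)$, $i=1,2$, that together meet at most $2n$ cells, the \emph{marked} cells. We require that $\bar a_1$ and $\bar a_2$ lie componentwise in the same cells and satisfy the same atomic formulas. A certificate is \emph{finite} if its scheme is.
\end{definition}

\begin{theorem}\label{thm:char}
The formulas $\varphi_1,\varphi_2$ are (finitely) jointly consistent iff there is a (finite) certificate.
\end{theorem}

The main part of the proof is the following embedding lemma.

\begin{lemma}\label{lem:embed}
Every pattern for a scheme is an induced substructure of a structure that realizes the scheme, with $F_X\subseteq A_X$ for all $X$.
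\end{lemma}
\begin{proof}
Choose disjoint, at most countable sets $A_X\supseteq F_X$ of size $w_X$. For each link, we colour the remaining pairs $(u,v)\in A_X\times A_Y$, $u\neq v$, with 2-types so that the degrees are as prescribed. Giving $(u,v)$ the colour $\tau$ gives $(v,u)$ the colour $\tau^-$. By (S1), the colours and the 1-types together define a structure. Write $d_\tau=d(X,Y,\tau)$ and $e_\tau=d(Y,X,\tau^-)$.

\smallskip\noindent\emph{Case 1: $X\ne Y$, both finite.}
View $A_X\times A_Y$ as a matrix. A partial colouring is \emph{within bounds} if each $\tau$ occurs at most $d_\tau$ times in every row and at most $e_\tau$ times in every column. By (S2), a full row or column then meets its bounds exactly. By (F1), the given colouring of $F_X\times F_Y$ is within bounds.

We use the following extension step. Let $R\times C$ be coloured within bounds and let $\ell=|A_Y\setminus C|$. Suppose that, for each $\tau$, the rows in $R$ together lack at most $\ell e_\tau$ entries $\tau$. Then the colouring extends within bounds to $R\times A_Y$. To see this, join each row to each $\tau$ by as many edges as it lacks entries $\tau$. Every row has degree $\ell$. Split the vertex $\tau$ into $e_\tau$ vertices of degree at most $\ell$. By (G1), the edges form $\ell$ matchings. Each of them covers all rows and defines one new column.

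By (F2), each of $F_X,F_Y$ is its whole cell or at most half of it. If both are at most half, the rows in $F_X$ lack at most $w_Xd_\tau/2=w_Ye_\tau/2\le\ell e_\tau$ entries $\tau$, and the step applies. So, exchanging $X$ and $Y$ if necessary, we may assume that the coloured part is $R\times A_Y$ for some $R$. The columns then lack
\[
w_Ye_\tau-|R|\,d_\tau=(w_X-|R|)\,d_\tau
\]
entries $\tau$, and the transposed step completes the matrix.

\smallskip\noindent\emph{Case 2: $X$ finite, $Y$ infinite.}
Each column must be an arrangement of the multiset $(e_\tau)_\tau$. By (F1), the columns in $F_Y$ can be completed. In the other columns, use every arrangement infinitely often. Each row then has $\omega\cdot e_\tau=d_\tau$ entries $\tau$.

\smallskip\noindent\emph{Case 3: $X$ and $Y$ infinite, possibly equal.}
Colour one pair at a time, serving two kinds of tasks in a fair order. If an element lacks a $\tau$-neighbour, join it by $\tau$ to a so far untouched element of the appropriate cell. By (S3), that element is allowed at least one $\tau^-$-neighbour. If a pair is uncoloured, give it the colour $\tau_0$ from (S4). No degree is ever exceeded, and all degrees are attained in the limit.

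\smallskip\noindent\emph{Case 4: $X=Y$ finite.}
We begin with an observation. Let $\delta$ be a multiset of size less than $z$ that consists of couples and, only if $z$ is even, of further symmetric types. Then a set of $z$ elements has a partial colouring in which every element has exactly $\delta(\tau)$ many $\tau$-neighbours. For odd $z$, use one oriented 2-factor from (G2) for each couple. For even $z$, use two matchings from (G3), oriented as cycles, for each couple, and one matching for each further type.

This settles the case $F_X=\emptyset$. If $F_X=A_X$, the degrees are already exact by (F1) and (S2). So let $1\le|F_X|\le n$ and $w_X\ge\theta$. Put $\delta(\tau)=d_\tau$ if $d_\tau\le n$. Otherwise, let $\delta(\tau)\in\{n,n+1\}$ have the parity of $d_\tau$. Then $d-\delta$ consists of couples.

Give each $u\in F_X$ one \emph{stub} $(u,\tau)$ for every $\tau$-neighbour that it lacks within $F_X$ in order to reach $\delta(\tau)$. There are at most $n(n+1)t$ stubs. There are equally many for $\tau$ and for $\tau^-$, and we pair these off when $\tau\ne\tau^-$.

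Take $M=n(n+1)t+2$ disjoint copies of $F_X$ inside $A_X$, one of them $F_X$ itself, and write $u_i$ for the $i$th copy of $u$. As $M$ is even, (G3) lets us assign disjoint perfect matchings on $\{1,\dots,M\}$ to the stubs.
\begin{itemize}
\item For a stub $(u,\tau)$ with $\tau$ symmetric, colour $(u_i,u_j)$ with $\tau$ for each edge $\{i,j\}$ of its matching.
\item For paired stubs $(u,\tau)$ and $(v,\tau^-)$, orient the union of their matchings as cycles, and colour $(u_i,v_j)$ with $\tau$ for each arc $(i,j)$.
\end{itemize}
No pair is coloured twice, and all elements of the copies now have degrees $\delta$.

The number of remaining elements has the parity of $w_X$ and is at least $\theta-nM>(n+1)t$. By the observation, they too can be given degrees $\delta$. The uncoloured pairs now form a regular graph of even degree. Apply (G2), and use one oriented 2-factor for each couple of $d-\delta$. \qed
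\end{proof}

\begin{proof}[of Theorem~\ref{thm:char}]
Given a certificate, Lemma~\ref{lem:embed} extends $\F_1$ and $\F_2$ to structures that realize its scheme. They satisfy~\eqref{eq:def}, and they are finite if the scheme is. Since $\varphi_i$ is existential, it still holds at $\bar a_i$. Lemma~\ref{lem:equiv} shows that $\bar a_1$ and $\bar a_2$ are equivalent.

Conversely, let $\A_i\models\varphi_i(\bar a_i)$ be models of~\eqref{eq:def} with $\A_1,\bar a_1\equiv\A_2,\bar a_2$. We may assume that they are $\omega$-saturated, as finite structures always are. Partition each by the \Ct-theories of its elements. By saturation, a theory $Y$ has at least $k$ realizations iff $\exists^{\ge k}x\,\chi(x)$ holds for all $\chi\in Y$. Likewise, $u$ has at least $k$ many $\tau$-neighbours that realize $Y$ iff it satisfies $\exists^{\ge k}y\,(\tau(x,y)\wedge\chi(y))$ for all $\chi\in Y$. Hence both partitions are equitable, and both structures realize the same $(I,w,\pi,d)$.

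Conditions (S1) and (S2) are clear, and (S3) follows by double counting. If (S4) failed, there would be a finite $k$ that bounds, for each $\tau$, one of $d(X,Y,\tau)$ and $d(Y,X,\tau^-)$. Disjoint $z$-element subsets of $A_X$ and $A_Y$ would then span at most $tkz$ pairs rather than $z^2$, which is impossible for large $z$. So we have a correct scheme.

Finally, take $\bar a_i$ and witnesses for the quantifiers of $\varphi_i$, at most $n$ elements in all. Add all elements of those cells of weight less than $\theta$ that contain one of them. Let $\F_i$ be the induced substructure of $\A_i$. \qed
\end{proof}

\section{Strong Separability in \Ct}\label{sec:ct}

We first bound the weights in a certificate and then reduce its existence to \Ct-satisfiability. Put
\[
s=\lceil2(m+1)\log(4m+4)\rceil,\qquad q=s^2+8n^2\lceil\log\Theta\rceil,\qquad W=(2^q\Theta)^q .
\]
Then $s$, $q$, and $\log W$ are polynomial in $n$.

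\begin{lemma}\label{lem:small}
If there is a (finite) certificate, then there is a (finite) certificate in which all finite weights are at most $W$.
\end{lemma}
\begin{proof}
Write $z'\preceq z$ if $z'=z$ or $\Theta\le z'\le z<\omega$. To \emph{trim} a multiset $\kappa$ means to choose $\nu\le\kappa$ with $\nu(\tau)\ge\min(\kappa(\tau),c)$ for all $\tau$. A multiset of more than $\Theta$ many 2-types contains some type at least $c+2$ times. Removing one such type, or one such couple, at a time gives the following for finite $G$ and $w$.
\begin{description}
\item[(T1)] If $G'\preceq G$, a multiset of size $G$ can be trimmed to size $G'$.
\item[(T2)] If $w'\preceq w$ and $w'\equiv w\pmod 2$, an internal link for weight $w$ can be trimmed to one for weight $w'$ by removing couples.
\end{description}

\noindent\emph{Step 1: few odd types.}
Let $X$ be an unmarked cell of finite even weight. Associate with each symmetric type $\tau$ in its internal link the vector $(1,[\tau\models\beta_1],\dots,[\tau\models\beta_m])$. By Theorem~\ref{thm:es}, we can change the multiplicities of these types so that at most $s$ of them remain, while the weighted sum of the vectors stays the same. As $w_X$ is even, (S3) imposes no parity condition, and we still have a certificate. We may thus assume that every unmarked finite cell has at most $s$ odd types.

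\smallskip\noindent\emph{Step 2: splitting the cells.}
Let $\pp(z)$ be the set of prime powers $p^e$, $e\ge1$, that divide $z$, and call $p$ the \emph{base} of $p^e$. Then $z$ is the product of the bases of the members of $\pp(z)$. For a set $Q$ of prime powers, let $z^Q$ be the corresponding product over $\pp(z)\cap Q$. For each prime, its powers in $\pp(z)$ and its powers in $\pp(z')$ form nested sets. Therefore
\begin{equation}\label{eq:gcd}
\gcd(z^Q,z'^Q)=\gcd(z,z')^Q,\qquad
\gcd\Big(\frac{z}{z^Q},\frac{z'}{z'^Q}\Big)=\frac{\gcd(z,z')}{\gcd(z,z')^Q}.
\end{equation}

Let $Q$ contain all prime powers up to $s^2$. In addition, for all finite marked cells $X,Y$, possibly equal, consider the two sets
\[
\pp(w_X)\cap\pp(w_Y)\qquad\text{and}\qquad\pp(w_Y)\setminus\pp(w_X).
\]
From each, put $\lceil\log\Theta\rceil$ members into $Q$, or all members if it has fewer. Then $|Q|\le q$.

Set $g_X=w_X^Q$ and $p_X=w_X/g_X$ for finite $X$, and $g_X=p_X=\omega$ for infinite $X$. Suppose that $X$ and $Y$ are marked and not both infinite, and let $G=\gcd(w_X,w_Y)$ and $G'=\gcd(g_X,g_Y)$. The choice of $Q$ gives
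\begin{equation}\label{eq:keep}
g_X\preceq w_X,\qquad G'\preceq G,\qquad g_Y/G'\preceq w_Y/G .
\end{equation}

Replace each cell $X$ by \emph{blocks} $X_i$, $0\le i<p_X$, of weight $g_X$ and 1-type $\pi_X$. We define links $d'$ between the blocks such that
\begin{align}
\textstyle\sum_j d'(X_i,Y_j,\tau)&=d(X,Y,\tau)&&\text{for all }X,Y,i,\tau,\label{eq:sum}\\
d'(X_0,Y_0,\tau)&\ge\min(d(X,Y,\tau),c)&&\text{for all marked }X,Y\text{ and all }\tau.\label{eq:host}
\end{align}
By~\eqref{eq:sum}, the new scheme is correct. In both patterns, we place $F_X$ in $X_0$. Then (F1) follows from~\eqref{eq:host}, because $|F_Y|\le\theta\le c$, and (F2) follows from $g_X\preceq w_X$. So we obtain a certificate, which is finite if the old one is. It remains to define the links.

\smallskip\noindent\emph{(a) $X\ne Y$ and $X$ is finite.}
Let $\kappa$ describe the old link as in~\eqref{eq:link}, and let $G,G'$ be defined as above. Put $h=G/G'$. We have $h=\gcd(p_X,p_Y)$, by~\eqref{eq:gcd} if $Y$ is finite and by definition otherwise. Partition $\kappa$ into multisets $\nu_0,\dots,\nu_{h-1}$ of size $G'$. If both cells are marked, obtain $\nu_0$ by (T1). Let the link between $X_i$ and $Y_j$ be given by $\nu_{(j-i)\bmod h}$.

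For fixed $i$, each $\nu_l$ is used $p_Y/h$ times. The sum in~\eqref{eq:sum} is therefore
\[
(p_Y/h)\cdot\kappa(\tau)\cdot g_Y/G'=\kappa(\tau)\cdot w_Y/G=d(X,Y,\tau).
\]
For marked cells, \eqref{eq:keep} gives
\[
\nu_0(\tau)\cdot g_Y/G'\ \ge\ \min(\kappa(\tau),c)\cdot\min(w_Y/G,c)\ \ge\ \min(d(X,Y,\tau),c).
\]
The same computations apply in the direction from $Y$ to $X$.

\smallskip\noindent\emph{(b) $X$ and $Y$ are infinite, possibly equal.}
Give $X_i$ and $Y_i$ the old link. For $i\ne j$, with $i<j$ if $X=Y$, take $\tau_0$ from (S4). Set $d'(X_i,Y_j,\tau_0)=d'(Y_j,X_i,\tau_0^-)=\omega$, and set the other degrees of this link to~$0$. Both~\eqref{eq:sum} and~\eqref{eq:host} are immediate.

\smallskip\noindent\emph{(c) $X=Y$ is finite.}
Write $w,g,p$ for $w_X,g_X,p_X$. If $p=1$, keep the link, so assume $p>1$. Since $2\in Q$, the numbers $w$ and $g$ have the same parity. By~\eqref{eq:link}, a link between two blocks is a multiset of $g$ types. Let $\Gamma$ be the multigraph on the blocks with $g$ parallel edges between any two. We specify these links by orienting each edge and giving it a type $\tau$, which counts as $\tau^-$ at its head. Let $o$ be the number of odd types of $X$, so that $o\equiv w-1\pmod2$.

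Suppose first that $o<g$. Remove $(w-g)/2$ couples from the internal link of $X$, and use the rest as the internal link of every block. If $X$ is marked, then $g\ge\Theta>t\ge o$, so we are in this situation, and we remove the couples by (T2). This gives~\eqref{eq:host}. The multigraph $\Gamma$ is $(w-g)$-regular. Apply (G2) and use one oriented 2-factor for each removed couple. This gives~\eqref{eq:sum}.

Now suppose that $o\ge g$. Then $X$ is unmarked, $w$ and $g$ are even, and $o\le s$ is odd. Since $p>1$, the choice of $Q$ implies $w>s^2$, and hence $p=w/g>s\ge o$. We choose matchings $M_0,\dots,M_{o-1}$ on $\{0,\dots,p-1\}$ such that every vertex is missed by exactly one of them and no edge lies in more than two.
\begin{itemize}
\item If $p$ is even, let $M_0=\emptyset$ and let the others be disjoint perfect matchings.
\item If $p$ is odd, let $M_l=\{\{i,j\}\mid i\ne j,\ i+j\equiv2l\pmod p\}$ for $1\le l<o$. These are disjoint, and $M_l$ misses only $l$. Let $M_0$ be a perfect matching of $\{1,\dots,o-1\}$.
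\end{itemize}
Number the odd types from $0$ to $o-1$. Give the $l$th one to one edge of $\Gamma$ for each pair in $M_l$, which is possible as $g\ge2$. Also put it into the internal link of each block that $M_l$ misses.

Next add $(g-2)/2$ loops at every block. The loops and the edges still without a type form a regular multigraph of degree
\[
(p-1)g-(o-1)+(g-2)=w-1-o .
\]
Apply (G2) and use one oriented 2-factor for each of the $(w-1-o)/2$ couples of the old link. A loop contributes its couple to the internal link of its block. Every internal link then has size $g-1$ and satisfies (S3), since $g$ is even. Every block sees each odd type and each couple once, which is~\eqref{eq:sum}.

\smallskip\noindent\emph{Step 3: replacing large primes.}
Each finite weight is now a product of at most $q$ primes, all taken from a set of at most $q$ primes. Let $r_1<\dots<r_l$ be those among them that exceed $\Theta$, and let $r'_1<\dots<r'_l$ be the first $l$ primes above $\Theta$. Then $r'_i\le r_i$, and $r'_i\le2^i\Theta$ by Bertrand's postulate.

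For a divisor $z$ of a finite weight, obtain $z^*$ by replacing each prime factor $r_i$ with $r'_i$. This map preserves greatest common divisors, quotients, and parity. Moreover, $z^*\preceq z$ and $z^*\le W$.

Replace each finite weight $w$ by $w^*$. Trim the multiset of each link~\eqref{eq:link} from size $G$ to size $G^*$ by (T1), and trim each finite internal link by (T2). Keep the links between infinite cells. Each degree $d$ is replaced by a number between $\min(d,c)$ and $d$. As $c\ge k_j$ and $c\ge\theta$, this preserves correctness and (F1). Finally, $w^*\preceq w$ preserves (F2). \qed
\end{proof}

In links between infinite cells, we may replace every degree above $c$ by $\omega$. Then all finite degrees are at most $W$ as well. Correctness depends on a link only through its \emph{summaries}
\[
\sigma_j(X,Y)=\min\Big(c,\sum_{\tau\models\beta_j}d(X,Y,\tau)\Big)\quad\text{and}\quad\sigma_j(Y,X),\qquad 1\le j\le m .
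\]

\begin{lemma}\label{lem:sparse}
For every link whose finite degrees are at most $W$, there is a link for the same weights and 1-types, with the same summaries, whose non-zero degrees can be listed using polynomially many bits.
\end{lemma}
\begin{proof}
Divide the link into \emph{components}, each consisting of the degrees $d(X,Y,\tau)$ and $d(Y,X,\tau^-)$ for one $\tau$. If $X=Y$, then $\tau$ and $\tau^-$ give the same component. Multiplying components by natural numbers preserves (S1) and (S3). The sums in (S2) and in the summaries are at most $2m+2$ linear forms in the multipliers.

For each form with value $\omega$, keep one component that contributes $\omega$ to it. If both cells are infinite, also keep the component of $\tau_0$ from (S4). Each other component contributes a vector with entries at most $2W$ to the forms with finite value. Drop the components whose vector is zero. By Theorem~\ref{thm:es}, polynomially many of the others, suitably multiplied, give the same total. The multipliers are at most $tW$, since this bounds the finite forms. \qed
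\end{proof}

\begin{proof}[of the upper bounds in Theorem~\ref{thm:main}]
By Theorem~\ref{thm:char} and Lemma~\ref{lem:small}, we look for a certificate with finite weights at most $W$. In the finite case, we disallow the weight $\omega$ throughout.

Guess the marked cells with their weights and 1-types, the links among them, and the two patterns with their tuples. This data has exponential size. In exponential time, check all conditions on it other than correctness. It remains to decide whether the marked cells extend to a correct scheme. We express this by a \Ct-sentence $\Psi$ of polynomial size, in whose models each element stands for a cell.

Unary symbols hold the bits of $w_x$, $\pi_x$, and $\sigma_j(x,x)$. Binary symbols hold the bits of $\sigma_j(x,y)$ for $x\ne y$. Any polynomial-time test on these bits and on polynomially many further bits can be written as a propositional formula of polynomial size with auxiliary variables. We read the further bits and the auxiliary variables as fresh atoms in $x$, or in $x,y$. The sentence $\Psi$ states the following.
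\begin{enumerate}
\item For every $x$, and for all $x\ne y$, the further bits list a link of the size given by Lemma~\ref{lem:sparse} that satisfies (S1)--(S4) and has the stored summaries.
\item Each marked cell is represented by its own element, identified by a unary symbol. The weights, 1-types, and summaries on these elements are the guessed ones.
\item For each $j$ and bit position $b$, every $x$ stores the number
\[
u_{j,b}(x)=\min\big(c,\,|\{y\ne x\mid\text{bit $b$ of $\sigma_j(x,y)$ is }1\}|\big).
\]
\item For every $x$ and $j$, the 1-type $\pi_x$ contains $H_j$ iff
\[
\textstyle[\pi_x\models\beta_j(x,x)]+\sigma_j(x,x)+\sum_b2^b\,u_{j,b}(x)\ge k_j .
\]
\end{enumerate}
To express Point~3, use pairwise disjoint subrelations $E_l$ of the counted relation, one for each bit position $l$ of $u_{j,b}$. Require that $x$ has exactly $2^l$ many $E_l$-successors if bit $l$ of $u_{j,b}(x)$ is~1, and none otherwise. Require also that $u_{j,b}(x)\le c$, and that the $E_l$ cover all counted successors of $x$ if $u_{j,b}(x)<c$.

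A certificate with the stated bounds gives a model of $\Psi$ by Lemma~\ref{lem:sparse}. Conversely, take a model of $\Psi$. Use the guessed links among the marked cells, and links from Point~1 elsewhere, one for each unordered pair and each cell. The resulting scheme is correct by Point~4, since truncation at $c\ge k_j$ does not affect the comparison. In the finite case, finite models correspond to finite schemes.

We finish by running the procedure of Theorem~\ref{thm:ph} on $\Psi$. The whole algorithm takes non-deterministic exponential time. \qed
\end{proof}

\section{Strong Separability in \DL{ALCQIO} and \DL{ALCFIO}}\label{sec:dl}

A \emph{role} $R$ is a role name $r$ or its inverse $r^-$. The \DL{ALCQIO}-concepts are built from concept names and nominals $\{o\}$ using $\neg$, $\sqcap$, and $({\ge}k\,R.C)$, with $k$ in binary. An ontology is a finite set of concept inclusions. The logic \DL{ALCIO} admits only $k=1$. As in~\cite{Source}, \DL{ALCFIO} has the concepts of \DL{ALCIO} and also admits axioms $\top\sqsubseteq({\le}1\,R)$.

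In this section, databases contain only atoms and examples are single constants. A separating concept may use all concept and role names, and the nominals $\{o\}$ for $o$ in the set $\Nom$ of constants of the ontology. Further nominals can be made available by mentioning them in tautologies.

\begin{theorem}\label{thm:dl}
Without signature restrictions, strong \DL{ALCQIO}-separability and strong \DL{ALCFIO}-separability are \coNExp-complete.
\end{theorem}

Concepts are closed under the Boolean connectives, so it suffices to consider one positive example $a_1$ and one negative example $a_2$. Theorem~\ref{thm:main} does not apply directly, because \Ct{} sees more than concepts do: loops, parallel edges, absent edges, and other connected components. We deal with the first two by an encoding.

For a structure $\B$ over the symbols of $\K$, let $\B^\dagger$ have the elements $u$ of $\B$, with their concept names, and a new element $u_R$ for each $u$ and each role $R$. A unary symbol $S_R$ marks the elements $u_R$, and a binary symbol $E$ joins $u$ to every $u_R$. A role name $r$ holds exactly at the pairs $(u_r,v_{r^-})$ with $(u,v)\in r^{\B}$. Concepts translate into \Ct{} over $\B^\dagger$, the only non-trivial clause being
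\[
({\ge}k\,R.C)^\dagger(x)=\exists y\big(E(x,y)\wedge S_R(y)\wedge\exists^{\ge k}x\,(R(y,x)\wedge\exists y\,(E(y,x)\wedge C^\dagger(y)))\big).
\]

We treat each nominal as a concept name and add the atom $\{o\}(o)$ to $\Dmc$. For $Z\subseteq\Nom$, a \emph{$Z$-model} of $\Dmc'\subseteq\Dmc$ is a possibly empty structure that satisfies $\Dmc'$ and $\Omc$, and in which $\{o\}$ is a singleton for $o\in Z$ and empty otherwise.

\begin{lemma}\label{lem:dl}
$(\K,\{a_1\},\{a_2\})$ is not strongly \DL{ALCQIO}-separable iff there are $Z\subseteq\Nom$ and, for $i=1,2$, a partition of $\Dmc$ into sets $\Dmc_i$ and $\Dmc_i'$ without common constants, with $a_i$ occurring in $\Dmc_i$, such that
\begin{enumerate}
\item each $\Dmc_i'$ has a $(\Nom\setminus Z)$-model, and
\item there are $Z$-models $\B_i$ of $\Dmc_i$ with $\B_1^\dagger,a_1\equiv\B_2^\dagger,a_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
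For the ``if'' direction, take for each $i$ the disjoint union of the structures from Points~1 and~2. These are models of $\K$ in which $a_1$ and $a_2$ satisfy the same concepts.

Conversely, Lemma~\ref{lem:compact} gives $\omega$-saturated models $\A_1,\A_2$ of $\K$ in which $a_1$ and $a_2$ satisfy the same concepts. Here, the \emph{theory} of an element is the set of concepts it satisfies. By saturation, every element with theory $X$, in either model, has the same number $\deg(X,R,Y)$ of $R$-successors with theory $Y$.

Let $\mathfrak C_i$ be the connected component of $a_i$ in $\A_i$. It realizes exactly the theories that are reachable from that of $a_i$ along positive degrees. So $\mathfrak C_1$ and $\mathfrak C_2$ realize the same theories, and in particular contain the same set $Z$ of nominals. Let $\Dmc_i$ be the part of $\Dmc$ interpreted in $\mathfrak C_i$. The rest of $\A_i$ witnesses Point~1.

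Call one of these theories $Y$ \emph{rigid} if it contains a nominal or, inductively, if $0<\deg(X,R,Y)<\omega$ for some rigid $X$ and role $R$. A rigid theory $Y$ has the same finite number $w_Y$ of realizations in both components. This follows by induction from the double counting identity
\[
w_X\cdot\deg(X,R,Y)=w_Y\cdot\deg(Y,R^-,X).
\]

Let $\rho$ permute the realizations of each rigid theory in $\mathfrak C_i$ in a single cycle. The structure $\B_i$ consists of the rigid part of $\mathfrak C_i$ and of disjoint copies of the remaining part, indexed by $k\in\mathbb N$. An edge between a non-rigid $v$ and a rigid $u$ becomes, for each $k$, an edge between the $k$th copy of $v$ and $\rho^k(u)$.

Group the elements of $\B_i$ by the theories of their originals. All numbers $\deg(X,R,Y)$ are unchanged, since they are $0$ or $\omega$ when $X$ is rigid and $Y$ is not. By induction on concepts, every element has the theory of its original. As copy~$0$ and the rigid part form $\mathfrak C_i$, the structure $\B_i$ is a $Z$-model of $\Dmc_i$.

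Every non-rigid theory has $\omega$ realizations in $\B_i$. For $u$ with theory $X$, the number of elements with theory $Y$ that are \emph{not} $R$-successors of $u$ is
\begin{itemize}
\item $w_Y-\deg(X,R,Y)$, if $Y$ is rigid;
\item $\omega$, if neither $X$ nor $Y$ is rigid;
\item if only $X$ is rigid, $0$ when $\deg(Y,R^-,X)=w_X$, and otherwise $\omega$ by the choice of $\rho$.
\end{itemize}
This number depends on neither $u$ nor $i$. Now partition $\B_i^\dagger$ into the sets $\{u\mid u\text{ has theory }X\}$ and $\{u_R\mid u\text{ has theory }X\}$. The 2-type of a pair is determined by its cells and by whether it is joined by an edge. So the partition is equitable, with the same parameters for $i=1,2$. Lemma~\ref{lem:equiv} gives Point~2. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dl}]
To verify inseparability in \DL{ALCQIO}, guess $Z$ and the partitions of Lemma~\ref{lem:dl}. Point~1 is a \Ct-satisfiability test, with constants simulated by singleton predicates, unless the empty structure already satisfies it.

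For Point~2, consider the structures $\B^\dagger$ with $\B$ a non-empty $Z$-model of $\emptyset$. Up to isomorphism, they are the models of a \Ct-sentence of polynomial size. It says that the sets $S_R$ are disjoint, that $E$ consists of bijections from the remaining elements to each $S_R$, and that all symbols hold only where intended. It also asserts the translation of $\Omc$ and the sizes of the nominals. The database $\Dmc_i$ translates into an existential formula. So Point~2 is an instance of joint consistency, and Theorem~\ref{thm:main} applies.

For \DL{ALCFIO}-KBs, we show that \DL{ALCIO} separates whenever \DL{ALCQIO} does. Suppose that $a_1$ and $a_2$ satisfy the same \DL{ALCIO}-concepts in $\omega$-saturated models $\A_1,\A_2$ of $\K$. As above, their components realize the same \DL{ALCIO}-theories. Form a structure on these theories, where $X$ satisfies the concept names it contains and has an $R$-edge to $Y$ iff its realizations have an $R$-successor that realizes $Y$. By saturation, this holds for all realizations of $X$ or for none.

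Mapping each element to its theory is both a homomorphism and a bisimulation. Functional roles remain functional and nominals remain singletons. Replacing both components by this structure thus gives models of $\K$ in which $a_1$ and $a_2$ are the same element of the same component. No \DL{ALCQIO}-concept separates them.

For the lower bounds, satisfiability of \DL{ALCFIO}-ontologies is \NExp-hard~\cite{Tobies}. For fresh $A,a,b$, an ontology $\Omc$ is unsatisfiable iff $a$ and $b$ are strongly separable in $(\Omc,\{A(a),A(b)\})$. \qed
\end{proof}

\section{Conclusion}

Without signature restrictions, strong separability in \Ct, \DL{ALCQIO}, and \DL{ALCFIO} has the complexity of entailment, although \Ct{} separates fewer of its KBs than FO does. Our argument needs both models to share one scheme for all symbols of the ontology. It therefore says nothing about signatures that hide such symbols, which is the other half of the question in~\cite{Source}.

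When a separator exists, it can be found by enumerating formulas and proofs, but compactness gives no bound on its size. Is there an elementary one? Ontologies with role inclusions are covered when separators are taken from \Ct, but the encoding in Section~\ref{sec:dl} does not handle them. Does Theorem~\ref{thm:dl} extend to \DL{SHOIQ} and \DL{SROIQ}? Finally, over finite models we decide whether the examples are always distinguishable. Whether the existence of one formula that distinguishes them in all finite models is decidable remains to be settled.

\begin{thebibliography}{99}

\bibitem{Artale}
Artale, A., Jung, J.C., Mazzullo, A., Ozaki, A., Wolter, F.: Living without Beth and Craig: Definitions and interpolants in description and modal logics with nominals and role inclusions. ACM Trans. Comput. Log. 24(4) (2023). arXiv:2007.02736

\bibitem{ES}
Eisenbrand, F., Shmonin, G.: Carath\'eodory bounds for integer cones. Oper. Res. Lett. 34(5), 564--568 (2006)

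\bibitem{Evans}
Evans, T.: Embedding incomplete Latin squares. Amer. Math. Monthly 67, 958--961 (1960)

\bibitem{Funk}
Funk, M., Jung, J.C., Lutz, C., Pulcini, H., Wolter, F.: Learning description logic concepts: When can positive and negative examples be separated? In: Proc. of IJCAI, pp. 1682--1688 (2019)

\bibitem{IL}
Immerman, N., Lander, E.: Describing graphs: A first-order approach to graph canonization. In: Complexity Theory Retrospective, pp. 59--81. Springer (1990)

\bibitem{KR20}
Jung, J.C., Lutz, C., Pulcini, H., Wolter, F.: Logical separability of incomplete data under ontologies. In: Proc. of KR (2020). arXiv:2007.01610

\bibitem{Source}
Jung, J.C., Lutz, C., Pulcini, H., Wolter, F.: Separating positive and negative data examples by concepts and formulas: The case of restricted signatures. arXiv:2007.02669 (2020)

\bibitem{KR21}
Jung, J.C., Lutz, C., Pulcini, H., Wolter, F.: Separating data examples by description logic concepts with restricted signatures. In: Proc. of KR (2021). arXiv:2107.05285

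\bibitem{JW}
Jung, J.C., Wolter, F.: Living without Beth and Craig: Definitions and interpolants in the guarded and two-variable fragments. In: Proc. of LICS (2021)

\bibitem{KSS}
Kiefer, S., Schweitzer, P., Selman, E.: Graphs identified by logics with counting. In: Proc. of MFCS (2015). arXiv:1503.08792

\bibitem{KT}
Kopczy\'nski, E., Tan, T.: Regular graphs and the spectra of two-variable logic with counting. SIAM J. Comput. 44(3), 786--818 (2015)

\bibitem{KTWZ}
Kuijer, L., Tan, T., Wolter, F., Zakharyaschev, M.: Separation and definability in fragments of two-variable first-order logic with counting. In: Proc. of LICS (2025). arXiv:2504.20491

\bibitem{LH}
Lehmann, J., Hitzler, P.: Concept learning in description logics using refinement operators. Machine Learning 78, 203--250 (2010)

\bibitem{LP}
Lov\'asz, L., Plummer, M.D.: Matching Theory. North-Holland (1986)

\bibitem{Otto}
Otto, M.: Canonization for two variables and puzzles on the square. Ann. Pure Appl. Logic 85(3), 243--282 (1997)

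\bibitem{PH}
Pratt-Hartmann, I.: Complexity of the two-variable fragment with counting quantifiers. J. Log. Lang. Inf. 14(3), 369--395 (2005)

\bibitem{Ryser}
Ryser, H.J.: A combinatorial theorem with an application to Latin rectangles. Proc. Amer. Math. Soc. 2, 550--552 (1951)

\bibitem{Tobies}
Tobies, S.: The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. J. Artif. Intell. Res. 12, 199--217 (2000)

\end{thebibliography}

\end{document}
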